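# The Limit of Improving on Ridge Regression in Convolutional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of ridge regression is known exactly for a random multichannel convolution whose inputs are stationary processes. We determine how far this error can be lowered by any estimator. We prove a lower bound, given by a variational problem over noise spectra, that holds for every stationary input of finite variance and every kernel width. The signal length may grow arbitrarily faster than the number of channels. Under the assumptions used to analyze ridge regression, the posterior mean attains the bound at all but countably many noise levels. Ridge regression turns out to be optimal only for white circular Gaussian inputs. For each admissible spectral density, we construct inputs that all have the same ridge error, while their optimal errors are dense between zero and the Gaussian value.

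## 1 Introduction

High-dimensional linear models serve as test cases for questions that are out of reach in large neural networks. When the numbers of unknowns and observations grow proportionally, the error of ridge regression can be computed exactly (Dobriban & Wager, 2018). Sahraee-Ardakan et al. (2021) did this for a random multichannel convolution whose input channels are independent copies of a stationary process. The model describes both a linear convolutional layer and multichannel deconvolution.

Their analysis splits into one regression per frequency, because the Fourier transform preserves the ridge penalty. They leave other estimators open. The Fourier coefficients of the input are asymptotically Gaussian (Peligrad & Wu, 2010), so one might expect no gain beyond tuning the penalty at each frequency. We show that dependence between the coefficients can remove almost all of the error, and we compute how much it removes for each input law.

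**Summary of Contributions.** Theorem 1 bounds the error of every estimator from below by an integral over frequencies, and shows that the bound is attained in the regime of Sahraee-Ardakan et al. Corollary 1 identifies the only input for which ridge regression is optimal. Proposition 1 gives the full range of the bound over inputs with a prescribed spectral density. The main tool is a Gaussian approximation for one output channel of a convolution, with an error per sample that does not depend on the signal length, the kernel width, or the prior beyond its power (Lemma 2).

**Prior Work.** For dense Gaussian designs and i.i.d. signals, the optimal error was predicted by the replica method (Tanaka, 2002) and established by Reeves & Pfister (2019) and Barbier et al. (2020). Our variational problem is a frequency-dependent version of theirs. Truong (2020) gives a replica prediction for Markov signals with dense designs. Tieplova et al. (2025) prove a mutual information formula for autoregressive designs with i.i.d. signals.

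Kernels of width one with a fixed signal length give the multiple measurement vector model. It was analyzed by the replica method by Zhu et al. (2017), and Aubin et al. (2018) prove formulae of this type under a technical assumption. The closest work on wider kernels is Daniels et al. (2022). They prove that message passing with separable priors has the same state evolution as in a dense model, when the signal length and kernel width stay bounded.

None of these results covers the setting of Sahraee-Ardakan et al., where the input has memory and the length and width tend to infinity before the number of channels. The conditional central limit theorem of Reeves (2017), which underlies the proof of Reeves & Pfister, concerns a slowly growing number of independent projections. One output channel here consists of arbitrarily many dependent projections.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|U\|^2=\mathbb E|U|^2$ for random arrays, and $\|\cdot\|_1$ for the trace norm. A standard Gaussian array has i.i.d. $\mathcal{CN}(0,1)$ entries. We set $\operatorname{mmse}(U|\mathcal G)=\|U-\mathbb E[U|\mathcal G]\|^2$, $\int f=\frac1{2\pi}\int_0^{2\pi}f(\omega)\,d\omega$, and
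$$\psi(v)=v-1-\log v.$$
Labels (A1)–(A7) refer to the standard facts in Appendix A.

## 2 Problem Formulation

The signal $X\in\mathbb C^{n\times T}$ is observed through
$$Y_{it}=\sum_{j=1}^n\sum_{r=0}^{k-1}K_{ijr}X_{j,t+r}+\Xi_{it},\qquad 1\le i\le m,\quad 0\le t<T,$$
where $1\le k\le T$ and time is taken modulo $T$. The known kernel $K$ has i.i.d. $\mathcal{CN}(0,1/(mk))$ entries. The noise $\Xi$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries, with $\sigma>0$. The arrays $X,K,\Xi$ are independent.

The ridge estimator minimizes $|Y-K*X|^2+\lambda|X|^2$. The error of an estimator $\widehat X$ is $\|\widehat X-X\|^2/(nT)$. Its minimum over all estimators is
$$\mathrm{MMSE}=\frac1{nT}\operatorname{mmse}(X|Y,K).$$

## 3 Main Result

### 3.1 Large System Limit

We consider any sequence of problems with $n,T\to\infty$ and $m/n\to\delta\in(0,\infty)$. No relation between $n$ and $T$ is assumed, so iterated limits in either order are included.

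#### 3.1.1 Assumptions on the rows

The rows $X_j$, treated as column vectors, are independent copies of $x=(x_0,\dots,x_{T-1})$. Here $(x_t)_{t\in\mathbb Z}$ is a centered stationary process with $\mathbb E|x_0|^2=P\in(0,\infty)$.

Let $\mathcal F_t=\sigma(x_r:r\le t)$. The process is *regular* if $\|\mathbb E[x_0|\mathcal F_{-l}]\|\to0$ as $l\to\infty$. Every process allowed by Sahraee-Ardakan et al. is regular. A regular process is purely nondeterministic, so it has a spectral density $g$ with $\log g$ integrable. We normalize $\int g=P$.

### 3.2 Asymptotics of the Optimal Estimator

For a $T\times T$ matrix $S\succeq0$ and a standard Gaussian $z$, let
$$\iota_T(S)=I(x;S^{1/2}x+z).$$
For an integrable $s\ge0$, let $\mathcal T_T(s)=\int s\,v_\omega v_\omega^*$ be its Toeplitz matrix, where $v_\omega=(e^{\mathrm i\omega t})_{0\le t<T}$. Define
$$\iota(s)=\lim_{T\to\infty}\frac1T\iota_T(\mathcal T_T(s)).$$
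The limit exists by Lemma 1. It is the information rate of one row observed in Gaussian noise with spectrum $1/s$. For $s>0$, put
$$\Phi(s)=\iota(s)+\delta\int\psi(\sigma^2s),\qquad e_s=\delta\Big(\frac1s-\sigma^2\Big).$$

**Theorem 1.** *The functional $\Phi$ has a largest minimizer $s_+$ and a smallest minimizer $s_-$ in the almost-everywhere order. For each $\delta$, they coincide for all but countably many $\sigma^2$. In the large system limit:*

*(a) $I(X;Y|K)/(nT)\to\min\Phi$, for any kernel widths.*

*(b) For any kernel widths,*
$$\liminf\mathrm{MMSE}\ge\int e_{s_+}.$$

*(c) If the process is regular and $\liminf k/T>0$, then*
$$\limsup\mathrm{MMSE}\le\int e_{s_-}.$$

For $v\ge0$, let $e_G(v)$ be the nonnegative solution of
$$e=\frac{v\tau^2}{v+\tau^2},\qquad \tau^2=\sigma^2+\frac e\delta.\tag{1}$$

**Corollary 1.** *Under the hypotheses of Theorem 1(c), the error of ridge regression with the best $\lambda$ tends to $e_G(P)$, and*
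$$\limsup\mathrm{MMSE}\le\int e_G(g)\le e_G(P).$$
*For circular Gaussian rows, $\mathrm{MMSE}\to\int e_G(g)$. Unless the $x_t$ are i.i.d. $\mathcal{CN}(0,P)$, we have $\limsup\mathrm{MMSE}<e_G(P)$.*

**Remark 1.** The effective noise $\tau^2(\omega)=1/s(\omega)$ satisfies $\tau^2=\sigma^2+e_s/\delta$, as it does for ridge regression. Here the frequencies are coupled through $\iota$, which depends on the whole law of the process.

## 4 Proof

### 4.1 Proof overview

We first reveal a negligible amount of information about $X$, in the spirit of pinning (Montanari, 2008), and show that a new output channel is then nearly Gaussian. This step rotates two independent channels, as in the Kac–Bernstein theorem and Geng & Nair (2014), and projects onto linear functions, as in Johnson & Barron (2004).

This gives a lower bound on the mutual information by the cavity scheme of Aizenman et al. (2003), with a transport estimate modeled on Polyanskiy & Wu (2016). The bound is a minimum over all $T\times T$ matrices. A matrix version of the lattice argument of Topkis (1978) shows that Toeplitz matrices suffice, and an interpolation gives the matching upper bound.

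Differentiating in the strength of a side observation bounds the error from below. For attainment, we show that a few output channels with wide kernels can replace that observation. The comparison of two posterior samples used there is inspired by the filtering argument of Furstenberg (1967).

### 4.2 Main Technical Lemmas

A *sensor* of width $k$ is a random map
$$(LX)_t=\sum_{j=1}^n\sum_{r<k}L_{jr}X_{j,t+r}$$
with i.i.d. $\mathcal{CN}(0,1/(nk))$ taps. A *reading* at SNR $\alpha$ is a pair $(L,y)$ with $y=LX+\nu$ and $\nu\sim\mathcal{CN}(0,I/\alpha)$. New sensors and noises are independent of everything drawn earlier unless we say otherwise. The data $(Y,K)$ are equivalent to $m$ readings at SNR $n/(m\sigma^2)$.

Put $\gamma=1/(\delta\sigma^2)$. For $u\in[0,1]$, let $V_u=\sqrt u\,X+Z$ with $Z$ standard. Let $J_k(n)$ be the mutual information between $X$ and the observation consisting of $V_u$ and $\lfloor\delta n\rfloor$ readings of width $k$ at SNR $\gamma$. Define
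$$\Phi_T(S,u)=\iota_T(S+uI)+\delta\operatorname{tr}\psi(\sigma^2S),\qquad \varphi_T(u)=\min_{S\succ0}\Phi_T(S,u),$$
$$\Phi(s,u)=\iota(s+u)+\delta\int\psi(\sigma^2s),\qquad \varphi(u)=\inf_{s>0}\Phi(s,u).$$
Constants $C$ depend only on $\delta,\sigma,P$.

**Lemma 1 (Gaussian channels).** *The function $\iota_T$ is nondecreasing and concave along positive semidefinite directions. For positive semidefinite arguments,*
$$\iota_T(S+A+B)+\iota_T(S)\le\iota_T(S+A)+\iota_T(S+B),\tag{2}$$
$$|\iota_T(S)-\iota_T(S')|\le\sqrt{PT\|S-S'\|_1},\tag{3}$$
$$\iota_{T+T'}(S\oplus S')\le\iota_T(S)+\iota_{T'}(S').\tag{4}$$
*The limit $\iota$ exists and inherits monotonicity, concavity along nonnegative directions, and (2). Moreover, $|\iota(s)-\iota(s')|^2\le P\int|s-s'|$.*

*Proof.* Observations with matrices $S$ and $A$ and independent noises are together equivalent to one with matrix $S+A$. The information in a new observation decreases when we condition on more observations. This gives monotonicity, (2) and, by stationarity, (4). Concavity is (A1).

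Let $\Sigma=\mathbb Exx^*$, and let $A$ be the matrix absolute value of $S-S'$. By (2), (A2) and $\log(1+v)\le\sqrt v$,
$$\iota_T(S)-\iota_T(S')\le\iota_T(A)\le\|\Sigma^{1/2}A^{1/2}\|_1\le\sqrt{\operatorname{tr}\Sigma\,\operatorname{tr}A}.$$
This proves (3).

If $s$ is a trigonometric polynomial, cutting $\mathcal T_T(s)$ into diagonal blocks of length $l$ changes it by $O(T/l)$ in trace norm. By (3) and (4),
$$\limsup_T\frac{\iota_T(\mathcal T_T(s))}T\le\frac{\iota_l(\mathcal T_l(s))}l+O(l^{-1/2}),$$
so the limit exists. General $s$ follow by Fejér approximation, (3), and $\|\mathcal T_T(s-s')\|_1\le T\int|s-s'|$. ∎

For an observation $\mathcal G$ and a new reading $(L,y)$ of width $k$ at SNR $\gamma$, set
$$a_k(\mathcal G)=I(X;y|L,\mathcal G),\qquad \Gamma(\mathcal G)=\frac1n\sum_j\operatorname{Cov}(X_j|\mathcal G),$$
$$\ell(\mathcal G)=\mathbb E\log\det(I+\gamma\Gamma(\mathcal G)).$$
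Both $a_k$ and $\ell$ lie in $[0,\gamma PT]$.

Let $\kappa=n^{-1/6}$. A *probe* consists of a new sensor $L^\circ$ of width $k$ and the array $W$ with rows
$$W_j=NX_j+Z_j/\kappa,\qquad N=(L^\circ L^{\circ*})^{1/2},$$
where the $Z_j$ are new standard Gaussians. The matrix $N$ is circulant. At each frequency, the eigenvalue of $N^2$ is the mean of $n$ independent unit exponential variables.

Choose $p$ uniformly from $\{0,\dots,\lceil\kappa^{-5}\rceil-1\}$ and, independently, $q$ uniformly from $\{0,\dots,\lceil\kappa^{-1}\rceil-1\}$. The perturbation $\mathcal P$ consists of these two numbers, $p$ readings of width $k$ at SNR $\gamma$, and $q$ probes.

**Lemma 2 (Gaussian approximation for one output channel).** *Let $X$ be any random array with $\|X\|^2\le nPT$. Then $I(X;\mathcal P)\le C\kappa nT$, and every observation $\mathcal G$ satisfies*
$$a_k(\mathcal G,\mathcal P)\ge\ell(\mathcal G,\mathcal P)-C\kappa T.$$
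*The constants are uniform when the SNR ranges over $[\gamma,2\gamma]$.*

*Proof.* By (A1), a reading carries information at most $\gamma PT$ and a probe at most $\kappa^2nPT$. This gives the first claim.

Let $\mathcal G'$ be $\mathcal G$ with one more reading, and let $\mathcal G''$ be $\mathcal G'$ with one probe. Put $D=a_k(\mathcal G)-a_k(\mathcal G')\ge0$. We will prove, for every $\mathcal G$,
$$a_k(\mathcal G)\ge\ell(\mathcal G'')-C\kappa T-C\kappa^{-3/2}\sqrt{TD}.\tag{5}$$
Apply this to $(\mathcal G,\mathcal P)$. By (A7), we then have $D\le C\kappa^5T$, and the extra reading and probe change $\ell$ by at most $C\kappa T$. The lemma follows.

To prove (5), fix $\alpha\in[\kappa^2,(1-\kappa)\gamma]$. If this interval is empty, $\kappa$ is bounded below and (5) is trivial.

*Step 1: the posterior mean is nearly linear in the sensor and the noise.* Take a reading $(L,y)$ at SNR $\alpha$, and let $f(L,y)=\mathbb E[LX|\mathcal G,L,y]$. Let $\eta_\alpha$ be the $L^2$ norm of the change in this posterior mean when a second reading at SNR $\alpha$ is revealed. Its square is the decrease in mmse, and a reading at SNR $\gamma$ decreases the mmse at least as much. By (A1),
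$$\int_0^\gamma\eta_\alpha^2\,d\alpha\le D.\tag{6}$$

Given $(X,\mathcal G)$, regard $F(G)=f(L,LX+\nu)$ as a function of the Gaussian vector $G=(L,\nu)$. Let $G_2$ be an independent copy. The readings built from $(G\pm G_2)/\sqrt2$ have the same joint law, and generate the same $\sigma$-field, as those built from $G$ and $G_2$. Conditional expectation given both readings is linear, so
$$\Big\|F\Big(\frac{G+G_2}{\sqrt2}\Big)-\frac{F(G)+F(G_2)}{\sqrt2}\Big\|\le(1+\sqrt2)\eta_\alpha.$$
Expand $F=\sum_dF_d$ by Hermite degree and average over $G_2$. By (A4), the expression inside the norm becomes
$$(1-\sqrt2)F_0+\sum_{d\ge2}(2^{-d/2}-2^{-1/2})F_d.$$
Hence $\|F-F_1\|\le12\eta_\alpha$. Since $F(e^{\mathrm i\theta}G)=e^{\mathrm i\theta}F(G)$, the map $F_1$ is complex linear. Thus
$$\|f(L,LX+\nu)-\Lambda(L)-B\nu\|\le12\eta_\alpha,\tag{7}$$
where the linear map $\Lambda$ and the $T\times T$ matrix $B$ depend only on $(X,\mathcal G)$.

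*Step 2: the extra reading estimates $B$.* Add independent noise to the extra reading in $\mathcal G'$ to obtain $y'=L'X+\nu'$ with noise variance $(1-\kappa)/\alpha$. Include the added noise in $\mathcal G''$, which does not change $\Gamma(\mathcal G'')$. With $\nu''\sim\mathcal{CN}(0,\kappa I/\alpha)$, define
$$\widehat B=\frac\alpha\kappa\,\mathbb E_{\nu''}\big[f(L',y'+\nu'')\,\nu''^*\big].$$
This matrix is $\mathcal G''$-measurable. The pair $(L',\nu'+\nu'')$ has the law of $G$, so (7) and Bessel's inequality give
$$\|\widehat B-B\|^2\le144\,\alpha\eta_\alpha^2/\kappa.\tag{8}$$

*Step 3: the probe estimates the intercept.* Realize the new sensor as $LX=L^\circ(QX)$, where $L^\circ$ belongs to the probe and $Q$ is an independent Haar unitary acting on the $n$ channels. Then $L$ has the correct law and $LL^*=N^2$. Circulant matrices commute, so
$$w:=N^{-1}LW=LX+\xi,$$
where $\xi\sim\mathcal{CN}(0,I/\kappa^2)$ is independent of $(X,\mathcal G,L,\nu,L',\nu')$.

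Choose $\theta\in(0,\pi/2]$ with
$$\sin^2\theta=\frac{\kappa}{\alpha/\kappa^2-1+\kappa}\ge\frac{\kappa^3}\gamma.$$
Then $\nu'\cos\theta\pm\xi\sin\theta$ has variance $1/\alpha$. Therefore (7) applies to both of
$$f_\pm=f(L'\cos\theta\pm L\sin\theta,\ y'\cos\theta\pm w\sin\theta).$$
It follows that $(f_+-f_-)/(2\sin\theta)$ is within $12\eta_\alpha/\sin\theta$ of $\Lambda(L)+B\xi$. Set
$$\widehat U=\frac{f_+-f_-}{2\sin\theta}+\widehat B(y-w).$$
The vector $y-w=\nu-\xi$ is white, has variance at most $2/\kappa^2$, and is independent of $(B,\widehat B)$. By (7) and (8),
$$\|\widehat U-f(L,y)\|\le C\kappa^{-3/2}\eta_\alpha.\tag{9}$$

*Step 4: comparison with linear estimation.* The estimator $\widehat U$ is affine in $y$. Its slope is $\mathcal G''$-measurable and its intercept is $(\mathcal G'',Q)$-measurable. Write $L^\circ X=\sum_jL_j^\circ X_j$ with circulant $L_j^\circ$. Averaging over $Q$ gives
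$$M:=\mathbb E[\operatorname{Cov}(LX|\mathcal G'',Q)\mid\mathcal G'']=\sum_jL_j^\circ\,\Gamma(\mathcal G'')\,L_j^{\circ*},$$
and $\mathbb E\operatorname{tr}M\le\|LX\|^2\le PT$. Consequently,
$$\|LX-\widehat U\|^2\ge\mathbb E\operatorname{tr}\big[(I-\widehat B)M(I-\widehat B)^*+\widehat B\widehat B^*/\alpha\big]\ge\mathbb E\operatorname{tr}M(I+\alpha M)^{-1}.$$
With (9), this gives
$$\operatorname{mmse}(LX|\mathcal G,L,y)\ge\mathbb E\operatorname{tr}M(I+\alpha M)^{-1}-C\kappa^{-3/2}\sqrt T\,\eta_\alpha.$$
Integrate over $\alpha$, using (A1) and (6). The omitted ends of $[0,\gamma]$ cost at most $C\kappa T$. We obtain (5) with $\mathbb E\log\det(I+\gamma M)$ in place of $\ell(\mathcal G'')$.

Finally, put $A_j=N^{-1}L_j^\circ$ and $M'=\sum_jA_j\Gamma(\mathcal G'')A_j^*$, so that $M=NM'N$. Since $\sum_jA_jA_j^*=\sum_jA_j^*A_j=I$, the eigenvalues of $M'$ are doubly stochastic averages of those of $\Gamma(\mathcal G'')$. With $N_-=\min(N,I)$,
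$$\begin{aligned}\log\det(I+\gamma M)&\ge\log\det(I+\gamma N_-M'N_-)\\&\ge\log\det(I+\gamma M')+\log\det N_-^2\\&\ge\log\det(I+\gamma\Gamma(\mathcal G''))+\log\det N_-^2.\end{aligned}$$
The last term has mean at least $-CT/\sqrt n$. This proves (5). ∎

**Lemma 3 (Lower bound on information).** *For all $n,T,k$ and $u\in[0,1]$,*
$$J_k(n)/n\ge\varphi_T(u)-Cn^{-1/12}T.$$

*Proof.* Take a reading $(L,y)$ of width one at SNR $\alpha$, and put
$$R=(I+\alpha\Gamma(\mathcal G))^{-1},\qquad \zeta=(\alpha R)^{1/2}\big(y-L\,\mathbb E[X|\mathcal G]\big).$$
Then $\mathbb E[\zeta\zeta^*|\mathcal G]=I$. Computing the entropy of $\zeta$ gives, with $a_1$ and $\ell$ taken at SNR $\alpha$,
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\zeta|\mathcal G,L)\,\|\,\mathcal{CN}(0,I)\big)=\ell(\mathcal G)-a_1(\mathcal G).\tag{10}$$
In particular, $a_1\le\ell$.

*Step 1: changing the width.* Add the perturbation of width $k$, and replace readings of width one by readings of width $k$, one at a time. By Lemma 2 and (10), each replacement loses at most $C\kappa T$ of information. Removing the perturbation gives
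$$J_k(n)\ge J_1(n)-C\kappa nT.\tag{11}$$

*Step 2: a path between two sizes.* Let $n\ge2$ and $n'=\lceil n/2\rceil$. For $n'\le i\le n$, let $X^{(i)}$ be $X$ with all rows after the $i$th set to zero. Observe $X^{(i)}$ through the side channel of strength $u$, through $j+p$ readings at SNR $\alpha$, and through $q$ probes. All sensors have width one, and $p,q$ are as in Lemma 2. Let $H(i,j,\alpha)$ be the resulting mutual information, interpolated linearly in $j$.

Put $\alpha_i=\gamma n/i\in[\gamma,2\gamma]$. Rescaling the sensors gives $H(n',\delta n',\alpha_{n'})\ge J_1(n')$. Also $H(n,\delta n,\gamma)\le J_1(n)+C\kappa nT$. We claim that
$$H(i+1,\delta(i+1),\alpha_{i+1})-H(i,\delta i,\alpha_i)\ge\varphi_T(u)-C\sqrt\kappa\,T.\tag{12}$$

Write $\alpha=\alpha_{i+1}$ and $j=\lfloor\delta i\rfloor$. Split the increment into a change of SNR, a change in the number of readings, and the addition of a row. For fixed $p,q$, each part is $O(T)$ by (A1). By (A7), shifting the number of readings by $O(1)$ changes each part by $O(\kappa^5T)$. Up to this error, the increment is $E_1+E_2+E_3$, where
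$$\begin{aligned}E_1&=H(i,j+1,\alpha)-H(i,j+1,\alpha_i),\\E_2&=\delta\,[H(i,j+1,\alpha)-H(i,j,\alpha)],\\E_3&=H(i+1,j+1,\alpha)-H(i,j+1,\alpha).\end{aligned}$$
Let $\mathcal G$ be the data in $H(i,j,\alpha)$, and define $R,\zeta$ as above for $X^{(i)}$.

*Step 3: the first two parts.* Linear estimation from $\zeta$ shows that $\operatorname{mmse}(LX^{(i)}|\mathcal G,L,y)\le\mathbb E\operatorname{tr}(I-R)/\alpha$. There are at most $\delta i+C\kappa n$ readings, they are exchangeable, and $\alpha_i-\alpha=\alpha/i$. By (A1) and Lemma 2, respectively,
$$E_1\ge-\delta\,\mathbb E\operatorname{tr}(I-R)-C\kappa T,\qquad E_2\ge-\delta\,\mathbb E\log\det R-C\kappa T.$$
Thus $E_1+E_2\ge\delta\,\mathbb E\operatorname{tr}\psi(R)-C\kappa T$.

*Step 4: the new row.* By the chain rule, $E_3$ is the information that the enlarged data carry about the new row $x$. Let $b$ be the vector of coefficients of $x$ in the readings. Apply a unitary matrix to the readings so that $b$ has a single nonzero coordinate, equal to $|b|$. The other coefficients and the noises keep their law.

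Discard the probes of $x$. What remains includes $(\mathcal G,L,b)$, the side observation $v=\sqrt u\,x+z$, and
$$\check x+\zeta,\qquad\text{where }\check x=|b|(\alpha R)^{1/2}x.$$
The pair $(x,v)$ is independent of $(\mathcal G,L,b,\zeta)$.

Condition on $(\mathcal G,L,b)$. Let $\check x'$ be a conditionally independent copy of $\check x$ given $v$, and define
$$\Theta(w)=-|w|^2-\mathbb E_{x,v}\log\mathbb E_{\check x'}\exp(-|\check x-\check x'+w|^2).$$
By (A6), $E_3\ge\iota_T(uI)+\mathbb E\,\Theta(\zeta)$. With a standard Gaussian in place of $\zeta$, the right side equals $\mathbb E\,\iota_T(uI+\alpha|b|^2R)$.

The real gradient of $\Theta$ is $-2w+2\mathbb E_{x,v}\langle\check x-\check x'+w\rangle$, where the bracket averages over $\check x'$ with the exponential weight above. This weight decreases with $|\check x-\check x'+w|$, so reweighting lowers the mean of that length. Therefore
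$$|\nabla\Theta(w)|\le4|w|+4\,\mathbb E_x|\check x|.$$
By (10), Lemma 2 and (A3), we can couple $\zeta$ with a conditionally standard Gaussian $\zeta^\circ$ so that $\|\zeta-\zeta^\circ\|^2\le C\kappa T$. Each of $\zeta,\zeta^\circ,\check x$ has squared norm $O(T)$. By Cauchy–Schwarz, replacing $\zeta$ with $\zeta^\circ$ changes $\mathbb E\,\Theta$ by at most $C\sqrt\kappa\,T$.

Also $\mathbb E\big|\alpha|b|^2-\sigma^{-2}\big|\le C\kappa$ and $R\preceq I$. By (A1),
$$E_3\ge\mathbb E\,\iota_T(uI+R/\sigma^2)-C\sqrt\kappa\,T.$$
The three parts sum to at least $\mathbb E\,\Phi_T(R/\sigma^2,u)-C\sqrt\kappa\,T$, which proves (12).

Summing (12) gives $J_1(n)\ge J_1(n')+(n-n')\varphi_T(u)-Cn^{11/12}T$. Iterate down to $n=1$, then use $\varphi_T(u)\le CT$ and (11). ∎

**Lemma 4 (Upper bound on information).** *If $m=\lfloor\delta n\rfloor\ge1$ and $S\succ0$ is circulant, then*
$$J_k(n)/n\le\Phi_T(S,u)+2\|S\|_{\rm op}PT/\sqrt m.$$

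*Proof.* Let $\mathcal G_{j,l}$ contain $V_u$, $j$ readings, and a Gaussian observation of each row with matrix $lS/m$. Put
$$d(j,l)=\mathbb E\operatorname{tr}S\Gamma(\mathcal G_{j,l})\in[0,\|S\|_{\rm op}PT].$$
The covariance $\Sigma$ of $L(X-\mathbb E[X|\mathcal G_{j,l}])$ is an average of cyclic shifts of $\mathbb E\Gamma(\mathcal G_{j,l})$. Since $S$ is circulant, $\operatorname{tr}S\Sigma=d(j,l)$. By (A2) and the tangent inequality for $\log\det$, a new reading adds information at most
$$\log\det(I+\gamma\Sigma)\le\operatorname{tr}\psi(\sigma^2S)+d(j,l)/\delta.$$
By (A1), raising $l$ by one adds at least $(n/m)\,d(j,l+1)$. Hence
$$I(X;\mathcal G_{j+1,l})-I(X;\mathcal G_{j,l+1})\le\operatorname{tr}\psi(\sigma^2S)+\frac{d(j,l)-d(j,l+1)}\delta.$$
Take $l=m-1-j+r$, with $r$ uniform on $\{0,\dots,\lceil\sqrt m\rceil-1\}$. Average using (A7), and sum over $0\le j<m$. The claim follows because $J_k(n)\le I(X;\mathcal G_{m,r})$ and
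$$I(X;\mathcal G_{0,m+r})\le n\,\iota_T(S+uI)+n\|S\|_{\rm op}PT/\sqrt m.\qquad∎$$

The next lemma closes the gap between these bounds.

**Lemma 5 (Reduction to spectra).** *For every $u\in[0,1]$, in the large system limit,*
$$\frac1{nT}I(X;Y,V_u|K)\to\varphi(u).\tag{13}$$

*Proof.* By (A1), changing the number of readings by $o(n)$ or their SNR by $o(1)$ changes the information by $o(nT)$. It therefore suffices to treat $J_k(n)$.

Let $s$ be a strictly positive trigonometric polynomial. The circulant matrix with eigenvalues $s(2\pi j/T)$ differs from $\mathcal T_T(s)$ by $O(1)$ in trace norm. Lemma 4 and (3) give $\limsup J_k(n)/(nT)\le\Phi(s,u)$. The Fejér means of a general $s>0$ converge in $L^1$ and do not increase $\int\psi(\sigma^2s)$. Thus the upper limit is at most $\varphi(u)$.

By (4), $\varphi_T(u)/T$ converges to its infimum $\varphi_\infty$. By Lemma 3, it remains to show that $\varphi(u)\le\varphi_\infty$. After adding $\delta\log\sigma^2$, both sides are infima of affine functions of $\sigma^2$, hence concave and continuous. We may therefore assume that $\chi=\varphi_\infty+\delta\log\sigma^2$ is differentiable at the given $\sigma^2$.

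Call $S$ *$\epsilon$-optimal* if $\Phi_T(S,u)\le T(\varphi_\infty+\epsilon)$. Such a matrix satisfies
$$\chi(\sigma^2+\theta)\le\chi(\sigma^2)+\epsilon+\theta\delta\operatorname{tr}S/T.$$
Taking $\theta=\pm\sqrt\epsilon$ shows that, as $\epsilon\to0$ and uniformly in $T$,
$$\delta\operatorname{tr}S/T=\chi'(\sigma^2)+o_\epsilon(1).\tag{14}$$

Let $S,S'$ be $\epsilon$-optimal. Write $S=ADA^*$ and $S'=AD'A^*$ with $A$ invertible and $D,D'$ diagonal. Put
$$S_\vee=A\max(D,D')A^*,\qquad S_\wedge=A\min(D,D')A^*.$$
This pair has the same sum and the same product of determinants as $S,S'$. By (2),
$$\Phi_T(S_\vee,u)+\Phi_T(S_\wedge,u)\le\Phi_T(S,u)+\Phi_T(S',u).$$
Both new matrices are therefore $2\epsilon$-optimal, and (14) gives
$$\|S-S'\|_1\le\operatorname{tr}S_\vee-\operatorname{tr}S_\wedge=T\,o_\epsilon(1).\tag{15}$$

Choose an $\epsilon/2$-optimal matrix $S_0$ of some size $l$. Repeat it along the diagonal of a doubly infinite matrix with offset $r\in\{0,\dots,l-1\}$, and let $S^{(r)}$ be the restriction to $\{0,\dots,T-1\}$. By (4), all the $S^{(r)}$ are $\epsilon$-optimal for large $T$. Their average is exactly $\mathcal T_T(s)$, where $s(\omega)=v_\omega^*S_0v_\omega/l$ and $v_\omega$ has length $l$. By (15), (3) and (4),
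$$\iota(s+u)\le\iota_l(S_0+uI)/l+o_\epsilon(1).$$
Jensen's inequality gives $\int\psi(\sigma^2s)\le\operatorname{tr}\psi(\sigma^2S_0)/l$. Hence $\varphi(u)\le\varphi_\infty+o_\epsilon(1)$. ∎

Call $\Phi(s)-\varphi(0)$ the *excess* of $s$.

**Lemma 6 (Minimizers).** *If functions $0<s_j\le\sigma^{-2}$ have summable excesses, then $\limsup s_j$ and $\liminf s_j$ minimize $\Phi$. The extreme minimizers $s_\pm$ exist, are at most $\sigma^{-2}$, and coincide for all but countably many $\sigma^2$. Moreover, $\varphi$ is concave, and*
$$\sup_{u>0}\frac{\varphi(u)-\varphi(0)}u=\lim_{u\downarrow0}\frac{\varphi(u)-\varphi(0)}u=\int e_{s_+}.\tag{16}$$

*Proof.* Truncating $s$ at $\sigma^{-2}$ strictly lowers $\Phi(s,u)$ unless it leaves $s$ unchanged. On functions bounded by $\sigma^{-2}$, the excess is lower semicontinuous under almost-everywhere convergence, by Lemma 1 and Fatou's lemma with $\psi(0)=\infty$.

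By (2), the excess of a maximum or minimum of two functions is at most the sum of their excesses. The same bound follows for countable suprema and infima. Applying it to the tails of $(s_j)$ proves the first claim. Minimizers therefore exist and are closed under countable suprema and infima. Those with the largest and smallest integral are $s_+$ and $s_-$.

Wherever the concave function $\varphi(0)+\delta\log\sigma^2$ is differentiable in $\sigma^2$, its derivative equals $\delta\int s$ for every minimizer $s$. At such points $s_+=s_-$.

The function $\varphi$ is an infimum of concave functions of $u$, which gives the first equality in (16). Let $w=\min(u,cs_+)$ for a constant $c>0$. Concavity of $\iota$ and minimality of $s_+$ give, as $\theta\downarrow0$,
$$\iota(s_++w)-\iota(s_+)\le\frac{\iota(s_+)-\iota(s_+-\theta w)}\theta\le\int w\,e_{s_+}+o(1).$$
Letting $c\to\infty$ gives $\varphi(u)-\varphi(0)\le u\int e_{s_+}$.

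For the reverse inequality, take $u_j=2^{-j}$ and $s_j\le\sigma^{-2}$ with $\Phi(s_j,u_j)\le\varphi(u_j)+u_j^2$. The excess of $s_j$ is at most $Pu_j+u_j^2$, so $\limsup s_j\le s_+$. From $\varphi(0)\le\Phi(s_j+u_j)$ and convexity of $\psi$,
$$\frac{\varphi(u_j)-\varphi(0)}{u_j}\ge\delta\int\Big(\frac1{s_j+u_j}-\sigma^2\Big)-u_j.$$
Fatou's lemma completes the proof. ∎

**Lemma 7 (Gaussian envelope).** *If the process has spectral density $g$, every minimizer satisfies $e_s\le e_G(g)\le g$. For a circular Gaussian process, the minimizer is unique and $e_s=e_G(g)$.*

*Proof.* Mark quantities for the circular Gaussian process with a superscript $G$. Then $\iota_T^G(S)=\log\det(I+S\mathcal T_T(g))$ and
$$\iota^G(s)=\int\log(1+sg).$$
For trigonometric polynomials, this follows by passing to circulant matrices. The general case follows by approximation, since (3) applies to each of the two matrices in the determinant.

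The derivative in $s$ of the integrand of $\Phi^G$, multiplied by $s$, is
$$\frac{sg}{1+sg}+\delta(\sigma^2s-1).$$
This is strictly increasing in $s$ and has a unique zero $s_G$. At that zero, $e_{s_G}=g/(1+s_Gg)$, which is (1). This proves the Gaussian claim and $e_G(g)\le g$.

Apply (A2) after subtracting the best linear estimate of $x$. This gives
$$\iota_T(S+A)-\iota_T(S)\le\iota_T^G(S+A)-\iota_T^G(S)\qquad(A\succeq0).$$
For a minimizer $s$ of $\Phi$, it follows that
$$0\le\Phi(s\vee s_G)-\Phi(s)\le\Phi^G(s\vee s_G)-\Phi^G(s).$$
The last expression is negative unless $s\ge s_G$ almost everywhere. ∎

Equation (16) identifies the error in the presence of a vanishing side observation. We now remove that observation.

**Lemma 8 (Wide kernels replace side information).** *Assume the hypotheses of Theorem 1(c). Let $0<\delta'<\delta$, and let $\mathcal E'$ be the value of $\int e_{s_+}$ at ratio $\delta'$ and noise variance $\delta\sigma^2/\delta'$. Then $\limsup\mathrm{MMSE}\le\mathcal E'$.*

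*Proof.* Let $\mathcal G$ be the first $\lfloor\delta'n\rfloor$ readings. Stack the others as $\mathcal R=(\mathbf L,\mathbf y)$, with $\mathbf y=\mathbf LX+\boldsymbol\nu$. Put $V=V_u$. Using fresh randomness, draw $V'$ from the conditional law of $V$ given $(\mathcal G,\mathcal R)$.

Let $\widehat X=\mathbb E[X|\mathcal G,V]$, let $\widehat X'$ be the same function of $(\mathcal G,V')$, and put $\Delta=\widehat X-\widehat X'$. Then $\widehat X'$ is a randomized estimator that uses only $(Y,K)$. In this proof, $o(1)$ refers to the large system limit followed by $u\downarrow0$. By (A1), (13) and (16),
$$\|X-\widehat X\|^2\le nT(\mathcal E'+o(1)).\tag{17}$$
It suffices to show that $\|\Delta\|^2=o(nT)$.

*Step 1: $V'$ carries little information.* We have
$$I(V';X,V,\mathcal R|\mathcal G)=I(V;\mathcal R|\mathcal G)\le I(X;V)\le uPnT.$$
Let $\mathcal H=(\mathcal G,V,V',\mathbf L)$. Since $\mathbf L$, $\boldsymbol\nu$ and $(X,\mathcal G,V)$ are independent, the chain rule gives
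$$I(\mathbf L;\Delta)\le uPnT,\qquad I(\boldsymbol\nu;\mathcal H)\le uPnT,\qquad I(X;\mathcal H|\mathcal G)\le2uPnT.\tag{18}$$
By (A3), $\|\mathbb E[\boldsymbol\nu|\mathcal H]\|^2=o(nT)$.

Let $V''$ be a new side observation of strength $\sqrt u$. By (A1) and (18),
$$\sqrt u\,\operatorname{mmse}(X|\mathcal H)\ge I(X;V''|\mathcal H)\ge I(X;V''|\mathcal G)-2uPnT.$$
By (13) and (16), $\operatorname{mmse}(X|\mathcal H)\ge nT(\mathcal E'-o(1))$. Comparing with (17) gives $\|\mathbb E[X|\mathcal H]-\widehat X\|^2=o(nT)$.

*Step 2: the remaining sensors nearly annihilate $\Delta$.* Under the unitary discrete Fourier transform, $\mathbf L$ acts at frequency $\omega$ by a matrix $\mathbf L(\omega)$ with i.i.d. $\mathcal{CN}(0,1/n)$ entries. Let $\Pi$ project onto the frequencies where $\|\mathbf L(\omega)\|_{\rm op}\le2(1+\sqrt\delta)$. Each frequency has this property with probability tending to one.

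Put $\rho=\Pi(\mathbf y-\mathbf L\widehat X)$ and $\rho'=\Pi(\mathbf y-\mathbf L\widehat X')$. They have the same law, and $\rho'-\rho=\Pi\mathbf L\Delta$ is $\mathcal H$-measurable. Thus
$$\|\rho-\rho'\|^2=2\operatorname{Re}\mathbb E\langle\rho-\rho',\rho\rangle\le2\|\rho-\rho'\|\,\|\mathbb E[\rho|\mathcal H]\|.$$
Since
$$\mathbb E[\rho|\mathcal H]=\Pi\mathbf L(\mathbb E[X|\mathcal H]-\widehat X)+\Pi\,\mathbb E[\boldsymbol\nu|\mathcal H],$$
Step 1 gives $\|\Pi\mathbf L\Delta\|^2=o(nT)$.

*Step 3: the role of the width.* By (18) and (A3), there is a copy $\mathbf L^\circ$ of $\mathbf L$, independent of $\Delta$, whose taps have total mean squared distance at most $uPT/k$ from those of $\mathbf L$. Let $\omega$ be an independent uniform Fourier frequency. By Parseval's identity and $\liminf k/T>0$,
$$\mathbb E|\mathbf L(\omega)-\mathbf L^\circ(\omega)|^2\le uPT/k=o(1).$$
On the event $\Delta(\omega)\ne0$, independence gives
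$$\frac{|\mathbf L^\circ(\omega)\Delta(\omega)|^2}{|\Delta(\omega)|^2}\to\delta-\delta'\quad\text{in probability}.$$
So, with probability $1-o(1)$, the frequency $\omega$ is kept by $\Pi$ and $|\mathbf L(\omega)\Delta(\omega)|^2\ge\frac12(\delta-\delta')|\Delta(\omega)|^2$. By Step 2, $|\Delta(\omega)|^2/n\to0$ in probability.

*Step 4: the role of regularity.* It remains to prove uniform integrability. Let $x_t^b=x_t\mathbf 1\{|x_t|\le b\}$ and $x_t'=x_t^b-\mathbb E[x_t^b|\mathcal F_{t-l}]$. By regularity, $\|x_0-x_0'\|$ is arbitrarily small for large $b$ and $l$.

The process $x'$ is a sum of $l$ bounded martingale difference sequences. Azuma's inequality bounds the fourth moment of its Fourier coefficients uniformly in $T$ and $\omega$. Parseval's identity controls the remainder $x-x'$ in mean square at a uniform frequency. Hence $|X_j(\omega)|^2$ is uniformly integrable. Averaging over rows and taking conditional expectations preserve this property, and $\widehat X'$ has the law of $\widehat X$. Thus $|\Delta(\omega)|^2/n$ is uniformly integrable, and $\|\Delta\|^2=o(nT)$. ∎

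### 4.3 Proof of Theorem 1

Lemma 6 gives the statements about minimizers. Part (a) is (13) at $u=0$. By (A1),
$$I(X;Y,V_u|K)-I(X;Y|K)\le u\,nT\,\mathrm{MMSE},$$
so (13) and (16) give part (b).

For part (c), let $\delta_j\uparrow\delta$ and $\sigma_j^2=\delta\sigma^2/\delta_j$. Let $\Phi_j$ be the functional at these parameters and $s_j$ its largest minimizer. Uniformly over $0<s\le\sigma^{-2}$,
$$(\delta_j/\delta)\,\Phi(s)-o(1)\le\Phi_j(s)\le\Phi(s)+o(1).$$
The excess of $s_j$ therefore tends to zero. Pass to a subsequence with summable excesses. Lemma 6 gives $\liminf s_j\ge s_-$, and Lemma 7 gives $\delta_j(1/s_j-\sigma_j^2)\le g$. By Lemma 8 and the reverse Fatou lemma,
$$\limsup\mathrm{MMSE}\le\limsup_j\int\delta_j(1/s_j-\sigma_j^2)\le\int e_{s_-}.\qquad∎$$

### 4.4 Proof of Corollary 1

At each frequency the kernel is an i.i.d. Gaussian matrix $A$, and $\mathbb E(A^*A+\lambda I)^{-2}$ is a multiple of the identity. The expected ridge error therefore depends on the process only through $P$. For i.i.d. $\mathcal{CN}(0,P)$ entries, ridge regression with $\lambda=\sigma^2/P$ is the posterior mean. By Theorem 1 and Lemma 7, the best ridge error tends to $e_G(P)$.

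Solving (1) for $v$ gives
$$v=e+\frac{e^2}{\sigma^2+(1/\delta-1)e},$$
which is increasing and strictly convex in $e$. Thus $e_G$ is increasing and strictly concave. Lemma 7 and Jensen's inequality give the two inequalities and the Gaussian limit.

Suppose that $\limsup\mathrm{MMSE}=e_G(P)$. Then $g\equiv P$, and $s_-$ is the constant $s$ with $e_s=P/(1+sP)$. Minimality gives
$$\iota(s+\theta)-\iota(s)\ge\frac{\theta P}{1+sP}-O(\theta^2).$$
By (A1), $\liminf_T\operatorname{mmse}(x|\sqrt s\,x+z)/T\ge P/(1+sP)$. By (A5), $\iota(s)\ge\log(1+sP)$. Subadditivity (4) then gives $\iota_T(sI)\ge T\log(1+sP)$ for every $T$. This is the equality case of (A2), so $\sqrt s\,x+z\sim\mathcal{CN}(0,(1+sP)I)$. Dividing characteristic functions gives $x\sim\mathcal{CN}(0,PI)$. ∎

## 5 Examples

Our first construction shows that, up to closure, the envelope in Lemma 7 is the only restriction that the spectral density places on $e_s$.

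**Proposition 1.** *Fix $\delta,\sigma$ and a spectral density $g$ with $\log g$ integrable. For every measurable $e$ with $0\le e\le e_G(g)$, there is a sequence of regular ergodic processes with density $g$ along which $e_{s_+}$ and $e_{s_-}$ converge to $e$ in $L^1$.*

*Proof.* Choose $0\le g_1\le g$ with $e_G(g_1)=e$. By dominated convergence, we may assume $\theta g\le g_1\le(1-\theta)g$ for some $\theta>0$. Both $g_1$ and $g-g_1$ then have integrable logarithms, so each is the squared modulus of the transfer function of a square-summable causal filter.

Drive the first filter with standard Gaussian noise. Drive the second with an independent i.i.d. sequence that equals $\pm\eta^{-1/2}$ with probability $\eta/2$ each and is zero otherwise. Call the outputs $x^G$ and $x^D$. Their sum has density $g$. It is a causal function of i.i.d. variables, hence regular and ergodic.

Let $h_\eta$ be the entropy of one discrete innovation, so that $h_\eta\to0$ as $\eta\to0$. Revealing these innovations at times $-l,\dots,T-1$ costs at most $(T+l)h_\eta$. The remaining part of $x^D$ has power tending to zero as $l\to\infty$. By the chain rule and (A1), for $s\le\sigma^{-2}$,
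$$\int\log(1+sg_1)\le\iota(s)\le\int\log(1+sg_1)+h_\eta.$$
Every minimizer thus has excess at most $h_\eta$ in the Gaussian problem with density $g_1$. The integrand of that problem is strictly unimodal at each frequency, so $e_s\to e_G(g_1)$ in measure. The bound $e_s\le g$ gives convergence in $L^1$. ∎

All these processes have the same ridge error for every $\lambda$, yet their optimal errors are dense in $[0,\int e_G(g)]$. Taking $g$ constant shows that the effective noise can be colored even when the input is white.

Next consider $x_t=ax_{t-1}+\xi_t$ with $|a|<1$ and scaled Rademacher innovations, as in the experiments of Sahraee-Ardakan et al. The entropy argument above gives $\iota(\sigma^{-2})\le\log2$, so every minimizer satisfies $\delta\int\psi(\sigma^2s)\le\log2$. As $\sigma\to0$, this forces $1/s\to0$ in measure. Since $e_s\le g$, the limiting optimal error tends to zero for every $\delta>0$. In contrast, (1) gives $e_G(v)\ge(1-\delta)v$. Ridge regression therefore keeps an error of at least $(1-\delta)P$, and so does every estimator when the innovations are circular Gaussian.

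Finally, regularity cannot simply be dropped from Theorem 1(c). If $x_t=\xi\sim\mathcal{CN}(0,P)$ for all $t$, then $\iota=0$ and $e_{s_\pm}=0$. The signal, however, enters through a single $m\times n$ matrix, so $\mathrm{MMSE}\ge(1-m/n)P$.

## 6 Conclusion

**Summary.** We found the smallest achievable error in the random convolutional model with stationary inputs, in the regime where the ridge error was known, for all but countably many noise levels. Ridge regression reaches it only for white circular Gaussian inputs. For other inputs with the same spectrum, the gain can be arbitrarily close to the whole ridge error.

**Future work.** The lower bound holds for all kernel widths, but we proved attainment only when $k/T$ stays bounded away from zero. We have also not determined when an efficient algorithm reaches the bound.

## References

- Aizenman, M., Sims, R., Starr, S. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68.
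- Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N., Zdeborová, L. (2018). The committee machine: Computational to statistical gaps in learning a two-layers neural network. arXiv:1806.05451.
- Barbier, J., Macris, N., Dia, M., Krzakala, F. (2020). Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Trans. Inf. Theory* 66.
- Daniels, M., Gerbelot, C., Krzakala, F., Zdeborová, L. (2022). Multi-layer state evolution under random convolutional design. arXiv:2205.13503.
- Dobriban, E., Wager, S. (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. *Ann. Statist.* 46.
- Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory* 1.
- Geng, Y., Nair, C. (2014). The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Trans. Inf. Theory* 60.
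- Guo, D., Shamai, S., Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Johnson, O., Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* 129.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Peligrad, M., Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* 38.
- Polyanskiy, Y., Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62.
- Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.
- Reeves, G., Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* 65.
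- Sahraee-Ardakan, M., Mai, T., Rao, A., Rossi, R., Rangan, S., Fletcher, A. K. (2021). Asymptotics of ridge regression in convolutional models. arXiv:2103.04557.
- Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Tanaka, T. (2002). A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. *IEEE Trans. Inf. Theory* 48.
- Tieplova, D., Lahiry, S., Barbier, J. (2025). Information-theoretic limits and approximate message-passing for high-dimensional time series. arXiv:2501.13625.
- Topkis, D. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.
- Truong, L. V. (2020). Replica analysis of the linear model with Markov or hidden Markov signal priors. arXiv:2009.13370.
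- Zhu, J., Baron, D., Krzakala, F. (2017). Performance limits for noisy multi-measurement vector problems. arXiv:1604.02475.

## A Standard Facts

Throughout, $U$ is a square-integrable complex vector and $Z$ is a standard Gaussian independent of $(U,\mathcal G)$.

**(A1) I-MMSE** (Guo et al., 2005). The function $\alpha\mapsto I(U;\sqrt\alpha\,U+Z|\mathcal G)$ is concave, with derivative $\operatorname{mmse}(U|\sqrt\alpha\,U+Z,\mathcal G)$. In particular,
$$\alpha\operatorname{mmse}(U|\sqrt\alpha\,U+Z,\mathcal G)\le I(U;\sqrt\alpha\,U+Z|\mathcal G)\le\alpha\operatorname{mmse}(U|\mathcal G).$$

**(A2) Maximum entropy.** We have $h(U)\le\log\det(\pi e\,\mathbb EUU^*)$. When $\mathbb EUU^*$ is invertible, equality holds only for a centered circular Gaussian.

**(A3) Transport inequality** (Talagrand, 1996). For $\mu_0=\mathcal{CN}(0,vI)$ and any law $\mu$, we have $W_2^2(\mu,\mu_0)\le v\,\mathrm{KL}(\mu\|\mu_0)$. Applied conditionally, this couples any $G\sim\mu_0$ with a copy $G^\circ$ independent of a given observation $\mathcal H$, so that $\|G-G^\circ\|^2\le vI(G;\mathcal H)$. In particular, $\|\mathbb E[G|\mathcal H]\|^2\le vI(G;\mathcal H)$.

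**(A4) Mehler's formula.** If $G,G_2$ are i.i.d. centered Gaussian vectors and $F_d$ is a Hermite component of degree $d$, then
$$\mathbb E\big[F_d((G+G_2)/\sqrt2)\mid G\big]=2^{-d/2}F_d(G).$$

**(A5) Stam's inequality** (Stam, 1959), written for a Gaussian channel. For $U\in\mathbb C^T$,
$$I(U;\sqrt\alpha\,U+Z)\ge-T\log\Big(1-\frac\alpha T\operatorname{mmse}(U|\sqrt\alpha\,U+Z)\Big).$$

**(A6) Auxiliary channel bound.** Let $q(y|x)$ be a positive channel density, and let $x'$ be drawn independently from the law of $x$ given $v$. Then
$$I(x;y|v)\ge\mathbb E\log\frac{q(y|x)}{\mathbb E_{x'}q(y|x')}.$$
Equality holds when $q$ is the true conditional density of $y$ given $(x,v)$. The difference between the two sides is a relative entropy between posteriors.

**(A7) Shifting a uniform index.** If a function on the nonnegative integers takes values in an interval of length $B$, its average over $l$ consecutive integers changes by at most $B/l$ when they are shifted by one.
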